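\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf E}
\newcommand{\F}{\mathcal F}
\newcommand{\NK}{\mathcal N_K}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}[1]{\par\medskip\noindent{\bf #1.}\ }
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
{\LARGE Exact minimax constants for classification\\[2mm] with Gaussian kernels}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

This paper determines the minimax excess misclassification error, including its leading constant, for infinitely smooth regression functions, arbitrary marginal distributions and the noise condition of Audibert and Tsybakov. Our first result shows that over a ball of the Gaussian kernel space the minimax error is asymptotic to an explicit multiple of $\big(m^{-1}(\log m/\log\log m)^d\big)^{(q+1)/(q+2)}$, where $m$ is the sample size and $q$ the noise exponent. The support vector machine (SVM) with a fixed Gaussian kernel, regularization parameter $1/m$ and a smooth convex loss attains this constant for all $q$ simultaneously. Our second result gives the same formula, in terms of Kolmogorov widths, for general convex classes, including analytic and Gevrey classes. Our third result shows that the formula also gives the constant for H\"older classes of order $r$, up to a factor that tends to one as $r\to\infty$.

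\section{Introduction}

The theory of SVM classification with Gaussian kernels is mostly a theory of exponents. Fast rates were obtained for the hinge loss by Steinwart and Scovel (2007) and for general convex losses by Xiang and Zhou (2009). Lin, Zeng and Chang (2017) showed that the regularization parameter $\lambda=1/m$ gives almost optimal rates for smooth regression functions. Under a noise condition with exponent $q$, their rate becomes $m^{-(q+1)/(q+2)+\nu}$, with $\nu>0$ arbitrary, as the smoothness tends to infinity.

Such results do not tell us whether another classifier could do much better than SVM, or whether the choice of smooth loss matters. In regression, questions of this kind are settled by the theorem of Pinsker (1980), which gives the minimax risk with its constant. We know of no analogue for nonparametric classification.

Our first purpose is to prove one in the infinitely smooth regime singled out by Lin et al.\ (2017). The minimax excess error is asymptotic to
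\[
 \kappa_q\,c^{-\frac q{q+2}}\,(N/m)^{\frac{q+1}{q+2}} .
\]
Here $c$ is the constant in the noise condition, $\kappa_q$ is an explicit universal number, and $N$ is the dimension needed to approximate the class uniformly to accuracy $m^{-1/(q+2)}$. Our second purpose is to show that SVM with $\lambda=1/m$ attains this value without any knowledge of $q$ or $c$. On these classes, no classifier improves its worst-case error even by a constant factor.

Section 2 describes the setting, and Section 3 states the results. Section 4 relates them to earlier work and explains their limits. Section 5 proves an oracle inequality with sharp leading terms. Section 6 contains the lower bound and the remaining proofs.

\section{Classification with Gaussian Kernel and Smooth Loss}

Let $X=[0,1]^d$. The sample $D=\{(x_i,y_i)\}_{i=1}^m$ consists of independent draws from a distribution $\rho$ on $X\times\{-1,1\}$ with marginal $\rho_X$. Put $\eta(x)=\mathbf P[y=1|x]$ and $f_\rho=2\eta-1$. The Bayes rule is $f_c=\sign f_\rho$, where $\sign 0=1$. For a classifier $\mathcal C$ with misclassification error $\mathcal R(\mathcal C)$,
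\begin{equation}\label{excess}
 \mathcal R(\mathcal C)-\mathcal R(f_c)=\int_X|f_\rho|\,\mathbf 1\{\mathcal C\ne f_c\}\,d\rho_X .
\end{equation}

\begin{definition}
Let $B>0$. A convex loss $\phi:\mathbf R\to[0,\infty)$ is \emph{$B$-regular} if it has a Lipschitz derivative, $\phi'(B)\le0$, and $\phi$ is $C^3$ with $\phi''>0$ on an open interval containing $[-B,B]$. Its \emph{link} is
\[
 \ell(u)=\frac{\phi'(-u)-\phi'(u)}{\phi'(-u)+\phi'(u)},\qquad |u|\le B .
\]
\end{definition}

The link is odd and $C^2$, with $|\ell|\le1$, $\ell'>0$ and $\ell'(0)=\phi''(0)/|\phi'(0)|$. A label $y$ satisfies $\E[y\phi'(yu)]=0$ exactly when $\E y=\ell(u)$. Thus $f_\rho=\ell\circ f$ means that $f$ is the regression function $f_\rho^\phi$ minimizing the $\phi$-risk. For a label with mean $\ell(u)$, put
\[
 a(u)=\E\phi''(yu),\qquad \gamma(u)=\E[\phi'(yu)^2]/a(u).
\]
We call $\phi$ \emph{balanced} if $\gamma(u)\le\gamma(0)$ on $[-B,B]$. The losses in Table 1 are regular and balanced.

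\begin{table}[ht]
\centering
\caption{Regular losses}\smallskip
\begin{tabular}{lllll}
\hline
Loss & $\phi(u)$ & Range of $B$ & $\ell(u)$ & $\gamma(u)$\\ \hline
Quadratic & $(1-u)^2$ & $B\le1$ & $u$ & $2(1-u^2)$\\
Truncated quadratic & $\max\{1-u,0\}^2$ & $B<1$ & $u$ & $2(1-u^2)$\\
Logistic & $\log(1+e^{-u})$ & $B<\infty$ & $\tanh(u/2)$ & $1$\\ \hline
\end{tabular}
\end{table}

Let $K$ be a continuous positive semidefinite kernel on $X$ with reproducing kernel Hilbert space $\HK$. We study the classifier $\sign f_{D,\lambda}$, where
\begin{equation}\label{svm}
 f_{D,\lambda}=\arg\min_{f\in\HK}\Big\{\frac1m\sum_{i=1}^m\phi(y_if(x_i))+\lambda\|f\|_K^2\Big\}.
\end{equation}
The main example is the Gaussian kernel $G_\sigma(x,x')=\exp(-\|x-x'\|_2^2/\sigma^2)$, whose space and norm are written $\mathcal H_\sigma$ and $\|\cdot\|_\sigma$. Put $\mathcal S_m(\rho)=\E[\mathcal R(\sign f_{D,\lambda})-\mathcal R(f_c)]$. For a set $\mathcal P$ of distributions, define
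\[
 \mathcal S_m(\mathcal P)=\sup_{\rho\in\mathcal P}\mathcal S_m(\rho),\qquad
 \mathcal M_m(\mathcal P)=\inf_{D\mapsto\mathcal C_D}\ \sup_{\rho\in\mathcal P}\E[\mathcal R(\mathcal C_D)-\mathcal R(f_c)],
\]
where the infimum runs over all learning rules. The symbol $\sim$ means that the ratio of the two sides tends to one.

\section{Main Results}

We use the noise condition of Tsybakov (2004) in the form given by Audibert and Tsybakov (2007). It is void when $q=0$.

\begin{assumption}\label{noise}
For given $0\le q<\infty$ and $c>0$,
\[
 \rho_X(\{x:0<|f_\rho(x)|\le ct\})\le t^q\qquad\text{for all }t>0 .
\]
\end{assumption}

Given a $B$-regular loss and $\F\subset C(X)$, let $\mathcal P(\F,q,c)$ consist of all $\rho$ that satisfy Assumption \ref{noise} and have $f_\rho=\ell\circ f$ for some $f\in\F$ with $\|f\|_\infty\le B$. Nothing else is required of $\rho_X$.

We now define the constant. Let $\Phi$ be the standard normal distribution function. The ratio $z\Phi'(z)/\Phi(-z)$ increases strictly from $0$ to $\infty$ on $(0,\infty)$. Let $\zeta_1\approx0.752$ and $\zeta_2\approx1.191$ be the points where it equals $1$ and $2$. With $\tau(z)=z^3\Phi'(z)/2$, set
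\begin{equation}\label{kappa}
 J_q=\int_{\zeta_1}^{\zeta_2}\tau(z)^q\big(z\Phi'(z)-\Phi(-z)\big)\tau'(z)\,dz,\qquad
 \kappa_q=\frac{q+2}{q+1}\big((q+1)J_q\big)^{\frac1{q+2}} .
\end{equation}
Then $\kappa_0=\max_{z>0}z\Phi(-z)\approx0.170$, $\kappa_1\approx0.184$ and $\kappa_2\approx0.185$. Finally, put
\[
 e_m(N)=\kappa_q\,c^{-\frac q{q+2}}\,(N/m)^{\frac{q+1}{q+2}} .
\]

\begin{theorem}\label{T1}
Let $\phi$ be any $B$-regular loss. Let $K=G_\sigma$ with $\sigma>0$ fixed, and let $\lambda=1/m$. For all $R>0$, $0\le q<\infty$ and $c>0$, the class $\mathcal P=\mathcal P(\{f:\|f\|_\sigma\le R\},q,c)$ satisfies
\[
 \mathcal M_m(\mathcal P)\sim\mathcal S_m(\mathcal P)\sim
 \kappa_q\,c^{-\frac q{q+2}}\left[\frac1{d!\,m}\Big(\frac{2\log m}{(q+2)\log\log m}\Big)^d\right]^{\frac{q+1}{q+2}} .
\]
\end{theorem}

The algorithm does not use $q$, $c$ or $R$, so adaptation to them costs nothing, even in the constant. The right-hand side does not depend on the loss. At the endpoint $q=\infty$ the logarithms disappear.

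\begin{corollary}\label{C1}
Take the algorithm of Theorem \ref{T1}. Suppose that $f_\rho=\ell\circ f$ with $\|f\|_\sigma\le R$ and $\|f\|_\infty\le B$, and that $|f_\rho|\ge c$ almost everywhere. Then $\mathcal S_m(\rho)\le C/m$, where $C$ depends only on $\phi,B,\sigma,d,R,c$.
\end{corollary}

The same law holds for much larger classes. The Kolmogorov widths of $\F\subset C(X)$ and its approximation dimension are
\[
 w_k=\inf_{\dim V\le k}\ \sup_{f\in\F}\dist_\infty(f,V),\qquad N_\F(\varepsilon)=\min\{k:w_k\le\varepsilon\},
\]
where $V$ runs over subspaces of $C(X)$. The next assumption is a quantitative form of infinite smoothness.

\begin{assumption}\label{smooth}
$\F$ is compact, convex and symmetric, and there is $p>0$ such that $N_\F(\varepsilon^b)/N_\F(\varepsilon)\to b^p$ as $\varepsilon\to0$, for every $b>0$.
\end{assumption}

\begin{theorem}\label{T2}
Let $\F$ satisfy Assumption \ref{smooth}. There is a kernel $K$, depending only on $\F$, with the following property. For every balanced $B$-regular loss, $\lambda=1/m$, $0\le q<\infty$ and $c>0$, the class $\mathcal P=\mathcal P(\F,q,c)$ satisfies
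\[
 \mathcal M_m(\mathcal P)\sim\mathcal S_m(\mathcal P)\sim e_m(N_m),\qquad N_m=N_\F\big(m^{-1/(q+2)}\big).
\]
If $\F$ is a ball in the space of a continuous kernel, then $K$ can be taken to be that kernel.
\end{theorem}

\begin{corollary}\label{C2}
Theorem \ref{T2} applies to the following classes.
\begin{description}
\item{(a)} Let $\varrho>1$, and let $E\subset\mathbf C$ be the open ellipse with foci $0,1$ whose semi-axes sum to $\varrho/2$. For the real functions on $X$ that extend holomorphically to $E^d$ with modulus at most $1$,
\[
 N_m\sim\frac1{d!}\Big(\frac{\log m}{(q+2)\log\varrho}\Big)^d .
\]
\item{(b)} Let $s>1$. For the Gevrey class of $1$-periodic functions with $\|\partial^\alpha f\|_\infty\le(|\alpha|!)^s$ for all $\alpha$,
\[
 N_m\sim\frac1{\pi^d}\Big(\frac{\log m}{(q+2)s}\Big)^{sd}.
\]
\end{description}
\end{corollary}

Our last result concerns finite smoothness. For $r\in\mathbf N$, let $Lip^{(r,c_0)}$ consist of the restrictions to $X$ of functions $f:\mathbf R^d\to[-1,1]$ whose partial derivatives of order $r-1$ are $c_0$-Lipschitz. For $r\ge d$ define the Sobolev kernel
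\[
 K^{(r)}(x,x')=\frac1{(2\pi)^d}\int_{\mathbf R^d}\frac{\cos(\omega\cdot(x-x'))}{1+\sum_{l=1}^d\omega_l^{2r}}\,d\omega .
\]

\begin{theorem}\label{T3}
Fix $d,q,c,c_0$ and $\delta>0$. Take the quadratic loss with $B=1$, the kernel $K^{(r)}$ and $\lambda=r^{-2d-1}m^{-\frac{r(q+2)}{r(q+2)+d}}$. Let $\mathcal P=\mathcal P(Lip^{(r,c_0)},q,c)$. For all sufficiently large $r$ and all $m\ge m_0(r)$, both $\mathcal M_m(\mathcal P)$ and $\mathcal S_m(\mathcal P)$ lie between $1-\delta$ and $1+\delta$ times
\[
 \kappa_q\,c^{-\frac q{q+2}}\,\pi^{-\frac{d(q+1)}{q+2}}\,m^{-\frac{r(q+1)}{r(q+2)+d}} .
\]
\end{theorem}

\section{Related Work and Discussion}

Minimax rates for smooth regression functions are due to Yang (1999) for $q=0$ and to Audibert and Tsybakov (2007) for general $q$. The exponent in Theorem \ref{T3} is theirs. Rates for kernel methods were obtained in the papers cited in Section 1 and by Eberts and Steinwart (2013), Hamm and Steinwart (2021), Lai et al.\ (2024) and Lei et al.\ (2026), among others. None of these works identifies a minimax constant.

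Most analyses bound the excess $\phi$-risk and then apply a comparison inequality (Bartlett et al., 2006). Combined with effective dimension bounds (Caponnetto and De Vito, 2007), this route can give the order of the upper bound in Theorem \ref{T1}, but it loses the constant in two ways. It ignores that the error of SVM near the decision boundary is nearly normal. It also counts the dimension at accuracy $m^{-1/2}$, whereas the relevant accuracy is $m^{-1/(q+2)}$.

The closest result on constants is that of Kontorovich and Pinelis (2019). They proved that on an input space of $N$ points, with no restriction on the labels, the minimax excess error is asymptotic to $\kappa_0\sqrt{N/m}$ and is attained by majority votes. For $q=0$, our lower bound embeds their problem in a smoothness class. To our knowledge, the constants $\kappa_q$ for $q>0$ and the matching upper bounds for smoothness classes are new. Samworth (2012) found exact expansions for weighted nearest neighbour rules and optimized within that family. Exact constants for estimating analytic functions appear in Golubev et al.\ (1996). Table 2 summarizes the comparison.

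\begin{table}[ht]
\centering
\caption{Precision of results on the excess misclassification error}\smallskip
\begin{tabular}{llll}
\hline
 & Model & Noise & Determined up to\\ \hline
Audibert and Tsybakov (2007) & H\"older & all $q$ & a constant factor\\
Lin et al.\ (2017) & H\"older & $q=0$ & a factor $m^\nu$\\
Kontorovich and Pinelis (2019) & finite input space & $q=0$ & $1+o(1)$\\
Theorems \ref{T1} and \ref{T2} & infinitely smooth & all $q$ & $1+o(1)$\\
Theorem \ref{T3} & H\"older, $r$ large & all $q$ & $1\pm\delta$\\ \hline
\end{tabular}
\end{table}

Several tools are borrowed. Leave-one-out arguments for kernel and ridge methods were developed by Zhang (2003) and Mourtada and Rosasco (2022). Bounding a commutator by a rank, as in Proposition \ref{local}, is an idea from operator theory (Berger and Shaw, 1973) and from orthogonal polynomial ensembles (Breuer and Duits, 2014). Lemma \ref{interp} is the maximal volume principle (Goreinov and Tyrtyshnikov, 2001). The Gaussian width computation parallels the entropy estimates of K\"uhn (2011).

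Our results have three limits. First, the hinge loss is not covered, and the exact constant for a fixed finite $r$ remains open. Second, membership in $\mathcal H_\sigma$ is much stronger than infinite differentiability. Corollary \ref{C1} therefore has a stronger hypothesis, as well as a better rate, than Corollary 3 of Lin et al.\ (2017).

Third, Assumption \ref{noise} allows mass on the set of ties $\{\eta=1/2\}$, while the version in Lin et al.\ (2017) excludes such mass when $q>0$. All our upper bounds hold under their version, and the two versions agree for $q=0$. For $q>0$ our least favourable distributions use ties. For Gevrey classes, ties can be removed at the cost of a factor tending to one as $c\to0$, as shown after the proof of Corollary \ref{C2}. For analytic classes without ties and with $q>0$, we claim only the upper bound.

\section{Oracle Inequality for SVM with Smooth Loss}

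Write $K_x=K(x,\cdot)$. We measure capacity by the largest effective dimension of a measure of mass $T$:
\[
 \NK(T)=\sup\Big\{\tr A(A+I)^{-1}:\ A=\sum_i\mu_iK_{x_i}\otimes K_{x_i},\ \mu_i\ge0,\ \sum_i\mu_i\le T\Big\},
\]
where the sums are finite. Since $A\mapsto\tr A(A+I)^{-1}$ is concave, $\NK$ is concave and nondecreasing, with $\NK(0)=0$. We use two known inequalities. Part (a) below follows from symmetrization and the Khintchine--Kahane inequality, and part (b) from the mean central limit theorem (Goldstein, 2010).

\begin{lemma}\label{known}
Let $\xi_j$ be finitely many independent centered random variables.
\begin{description}
\item{(a)} If $|\xi_j|\le1$ and the $v_j$ lie in a Hilbert space, then $(\E\|\sum_j\xi_jv_j\|^k)^{1/k}\le C_k(\sum_j\|v_j\|^2)^{1/2}$ for all $k\ge1$.
\item{(b)} Let $s^2=\sum_j\E\xi_j^2$ and $\omega^3=\sum_j\E|\xi_j|^3$, and let $Z$ be standard normal. There is an absolute constant $C_0$ such that $|\E g(\sum_j\xi_j)-\E g(sZ)|\le C_0\,\omega$ for all $1$-Lipschitz $g$.
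\end{description}
\end{lemma}

Indeed, the cited theorem bounds the difference in (b) by $\omega^3/s^2$. It is also at most $2s$, and the smaller of these two bounds is at most $2\omega$.

The constant \eqref{kappa} arises from the nonnegative, nonincreasing function
\[
 \Lambda(t)=\sup\{u\Phi(-z)-u^2/z^2:\ u\ge t,\ z>0\}.
\]
The function $\tau$ increases on $(0,\sqrt3]$ and then decreases to zero. Let $z(t)$ be the inverse of its increasing branch. Since $\Phi(-z)<\Phi'(z)/z$, we have $\zeta_2<\sqrt2$. Put $\tau_j=\tau(\zeta_j)$, so that $0<\tau_1<\tau_2<1$. Let $\pi_q$ be the measure with an atom of mass $\tau_1^q$ at $\tau_1$ and density $qt^{q-1}$ on $[\tau_1,\tau_2]$. Note that $\pi_q([0,t])\le t^q$ for all $t>0$.

\begin{lemma}\label{const}
The function $\Lambda$ is Lipschitz, vanishes on $[\tau_2,\infty)$, and satisfies $\int_0^\infty t^q(-\Lambda'(t))\,dt=J_q$. Moreover,
\begin{equation}\label{moments}
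 \int\frac{t^2}{z(t)^2}\,d\pi_q=(q+1)J_q,\qquad \int t\,\Phi(-z(t))\,d\pi_q=(q+2)J_q .
\end{equation}
\end{lemma}

\pf{Proof} Fix $t>0$. The expression $t\Phi(-z)-t^2/z^2$ tends to $0$ as $z\to\infty$, and its $z$-derivative has the sign of $t-\tau(z)$. Its only possible local maximum is therefore at $z=z(t)$, with value $t(\Phi(-z)-z\Phi'(z)/2)$. This value is positive exactly when $t<\tau_2$. So the supremum $g(t)$ over $z$ vanishes for $t\ge\tau_2$ and is attained at $z(t)$ for $t\le\tau_2$. For $t<\tau_2$ and $z=z(t)$,
\[
 g'(t)=\Phi(-z)-2t/z^2=\Phi(-z)-z\Phi'(z),
\]
which changes sign from positive to negative at $\tau_1$. Hence $\Lambda(t)=g(\max\{t,\tau_1\})$. The substitution $t=\tau(z)$ gives the first identity, and integration by parts gives $\int\Lambda\,d\pi_q=J_q$. On $[\tau_1,\tau_2)$ we have $t^2/z^2=\Lambda-t\Lambda'$ and $t\Phi(-z)=\Lambda+t^2/z^2$. Since $\Lambda'(\tau_1)=0$, we also have $\int(-t\Lambda')\,d\pi_q=qJ_q$. This proves \eqref{moments}. \eop

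\subsection{A sharp comparison inequality}

Draw $n=m+1$ samples, and let $\hat f_i$ be the solution of \eqref{svm} with the $i$th sample left out. Put $t_i=|f_\rho(x_i)|$, and let $A_i$ be the event $\sign\hat f_i(x_i)\ne f_c(x_i)$. By \eqref{excess} and exchangeability,
\[
 \mathcal S_m(\rho)=\frac1n\E\sum_{i=1}^nt_i\mathbf 1_{A_i}.
\]
We call $(x_1,\dots,x_n)$ the design and write $\E_x,\mathbf P_x$ for conditioning on it.

\begin{proposition}\label{comp}
Let Assumption \ref{noise} hold. Suppose that for $t_i>0$ the event $A_i$ implies $U_i+\Delta_i\ge t_i$. Suppose also that, given the design, $U_i$ is a sum of independent centered variables, with parameters $s_i,\omega_i$ as in Lemma \ref{known}(b). Let $\theta>0$, $L\ge1$, $0<\epsilon<1$ and $S=\{i:0<t_i\le L\theta\}$. Then
\[
 \mathcal S_m(\rho)\le\frac{J_q\theta^{q+1}}{c^q}+\frac1n\E\bigg[\sum_{i\in S}\frac{s_i^2}{(1-\epsilon)^2\theta}
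 +\sum_{i\in S}\frac{C_0\omega_i+|\Delta_i|}{\epsilon}+\sum_{t_i>L\theta}\frac{2(s_i^2+\Delta_i^2)}{t_i}\bigg].
\]
\end{proposition}

\pf{Proof} For $t_i>L\theta$, Markov's inequality gives $t_i\mathbf P_x(A_i)\le\E_x(U_i+\Delta_i)^2/t_i$. This accounts for the last sum.

For $i\in S$, let $g$ vanish below $(1-\epsilon)t_i$, equal $t_i$ above $t_i$, and be linear in between. It is $1/\epsilon$-Lipschitz, so
\[
 t_i\mathbf P_x(A_i)\le\E_xg(U_i+\Delta_i)\le t_i\Phi\Big(-\frac{(1-\epsilon)t_i}{s_i}\Big)+\frac{C_0\omega_i+\E_x|\Delta_i|}{\epsilon},
\]
where the first term is zero if $s_i=0$. By the definition of $\Lambda$, that term is at most $\theta\Lambda(t_i/\theta)+s_i^2/((1-\epsilon)^2\theta)$. Finally, Lemma \ref{const} and Assumption \ref{noise} give
\[
 \E[\Lambda(t_i/\theta)\mathbf 1\{t_i>0\}]=\int_0^\infty(-\Lambda'(t))\,\rho_X(0<|f_\rho|\le\theta t)\,dt\le J_q(\theta/c)^q .
\]
Summing over $i$ completes the proof. \eop

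\subsection{Oracle inequality for $\lambda=1/m$}

In this subsection $\phi$ is $B$-regular, $\lambda=1/m$ and $m\ge2$. We assume that $f_\rho=\ell\circ f^*$ with $\|f^*\|_K\le R$ and $\|f^*\|_\infty\le B$, and that $\NK(T)=O(T^{1/4})$ as $T\to\infty$. Constants $C$ depend only on $\phi,B,K,R$. In particular, they do not depend on $m$, $\rho$ or the design.

\begin{theorem}\label{oracle}
Let Assumption \ref{noise} hold, and suppose that $\phi$ is balanced or $K=G_\sigma$. Put $\bar N=1+\NK(n)$. Let $\Gamma=0$ in the first case and $\Gamma=\bar N^{1/2}(\log n/\log\log n)^{(d-1)/2}$ in the second. For $\theta>0$, $L\ge1$, $0<\epsilon<1$ and $T=n(L\theta/c)^q$,
\[
 \mathcal S_m(\rho)\le\frac{J_q\theta^{q+1}}{c^q}+\frac{(1+CL\theta)\NK(CT)+C\Gamma}{(1-\epsilon)^2n\theta}
 +\frac{C\sqrt T\,\bar N^{1/6}}{\epsilon n}+\frac{C\bar N}{Ln\theta}.
\]
\end{theorem}

The proof rests on three propositions. Fix the design, write $K_j=K_{x_j}$ and $a_j=a(f^*(x_j))\in[C^{-1},C]$, and define
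\[
 M=\sum_{j=1}^na_jK_j\otimes K_j+2I,\qquad H_{ij}=\langle K_i,M^{-1}K_j\rangle_K,\qquad h_i=H_{ii}.
\]
Put $\|g\|_M^2=\langle g,Mg\rangle_K$ and $\|g\|_*^2=\langle g,M^{-1}g\rangle_K$. These two norms are dual, and $\sum_ja_jg(x_j)^2\le\|g\|_M^2$. Therefore
\begin{equation}\label{basic}
 \sum_ja_jH_{ij}^2\le h_i,\qquad H_{ij}^2\le h_ih_j,\qquad\Big\|\sum_jr_jK_j\Big\|_*^2\le C\sum_jr_j^2 .
\end{equation}
For any index set $S$ we have $M\succeq\sum_{i\in S}a_iK_i\otimes K_i+2I$, so
\begin{equation}\label{subset}
 \sum_{i\in S}a_ih_i\le\NK(C|S|).
\end{equation}
In particular, the $k$th largest $h_i$ is at most $C\NK(Ck)/k\le Ck^{-3/4}$. Hence, for every design,
\begin{equation}\label{lev}
 \sum_ih_i\le C\bar N,\qquad\sum_ih_i^{3/2}+\sum_ih_i^2\le C .
\end{equation}

Let $F_0(f)=\sum_{j=1}^n\phi(y_jf(x_j))+\|f\|_K^2$, with minimizer $\hat f_0$. For $i\ge1$ let $F_i$ be the same functional without its $i$th term. Its minimizer is $\hat f_i$. Fix $\delta_0\in(0,1]$ such that $\phi$ is $C^3$ with $\phi''\ge C^{-1}$ on $[-B-2\delta_0,B+2\delta_0]$.

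\begin{proposition}\label{stab}
Let $0\le i\le n$ and $f\in\HK$. Put $G=\|\nabla F_i(f)\|_*$, and let $k$ be the number of $j$ with $|f(x_j)-f^*(x_j)|>\delta_0$. Then $\|\hat f_i-f\|_M\le C(1+k)^2(G+G^3)$.
\end{proposition}

\pf{Proof} For $|u|\le B+\delta_0$ and all real $v$, convexity gives $(\phi'(u+v)-\phi'(u))v\ge v^2/(C(1+|v|))$. Put $g=\hat f_i-f$. Since $\nabla F_i(\hat f_i)=0$ and $|g(x_j)|\le C\|g\|_K$,
\[
 G\|g\|_M\ge\langle\nabla F_i(\hat f_i)-\nabla F_i(f),g\rangle_K\ge\frac{\sum_j'g(x_j)^2}{C(1+\|g\|_K)}+2\|g\|_K^2,
\]
where the primed sum omits at most $k+1$ indices. Also $\|g\|_M^2\le C\sum_j'g(x_j)^2+C(1+k)\|g\|_K^2$. Together these give
\[
 \|g\|_M\le C(1+k)G(1+\|g\|_K),\qquad\|g\|_K\le(G\|g\|_M)^{1/2}.
\]
Insert the second bound into the first and use the arithmetic-geometric mean inequality. \eop

The variables $\xi_j=-y_j\phi'(y_jf^*(x_j))$ are independent, centered and bounded, with variances $a_j\gamma(f^*(x_j))$. Put
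\[
 u=M^{-1}\sum_j\xi_jK_j,\qquad u_i=u(x_i)=\sum_jH_{ij}\xi_j .
\]
The next proposition shows that the total squared error of this linear approximation stays bounded as $n$ grows.

\begin{proposition}\label{linear}
For every design, $\sum_{i=1}^n\E_x\big(\hat f_i(x_i)-f^*(x_i)-u_i\big)^2\le C$.
\end{proposition}

\pf{Proof} Call a random variable \emph{tame} if each of its conditional moments is bounded by a constant depending only on the order and on $\phi,B,K,R$. Sums and products of tame variables are tame. By Lemma \ref{known}(a) and \eqref{basic}, $(\E_x|u_j|^k)^{1/k}\le C_k\sqrt{h_j}$. So $Q=\sum_ju_j^4$ is tame, by \eqref{lev} and Minkowski's inequality.

The variables $b_j=\phi''(y_jf^*(x_j))-a_j$ are centered and bounded. We can write
\[
 y_j\phi'\big(y_j(f^*(x_j)+u_j)\big)=-\xi_j+(a_j+b_j)u_j+r_j,\qquad|r_j|\le Cu_j^2 .
\]
The bound on $r_j$ follows from Taylor's formula if $|u_j|\le\delta_0$, and from the Lipschitz property of $\phi'$ otherwise. Since $Mu=\sum_j\xi_jK_j$,
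\[
 \nabla F_0(f^*+u)=2f^*+\sum_jr_jK_j+\sum_jb_j\xi_jh_jK_j+\sum_{j\ne l}b_j\xi_lH_{jl}K_j .
\]
By \eqref{basic} and \eqref{lev}, the first three terms have $\|\cdot\|_*$-norm at most $C(1+\sqrt Q)$.

The last term is four times the average, over all $I\subset\{1,\dots,n\}$, of $\sum_{j\in I}b_ju_j^IK_j$, where $u_j^I=\sum_{l\notin I}H_{jl}\xi_l$. For fixed $I$, the $b_j$ with $j\in I$ are independent of the $u_j^I$. Apply Lemma \ref{known}(a) first to the $b_j$ and then to the $\xi_l$. For $k\ge2$ this gives
\[
 \Big(\E_x\Big\|\sum_{j\in I}b_ju_j^IK_j\Big\|_*^k\Big)^{2/k}\le C_k\sum_jh_j(\E_x|u_j^I|^k)^{2/k}\le C_k'\sum_jh_j^2 .
\]
Thus $\|\nabla F_0(f^*+u)\|_*$ is tame. At most $Q/\delta_0^4$ indices have $|u_j|>\delta_0$. By Proposition \ref{stab}, $\|g\|_M$ is tame for $g=\hat f_0-f^*-u$.

Now apply Proposition \ref{stab} to $F_i$ with $i\ge1$ and $f=\hat f_0$. The number of exceptional indices is at most $C(Q+\|g\|_M^2)$, and
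\[
 \|\nabla F_i(\hat f_0)\|_*=|\phi'(y_i\hat f_0(x_i))|\sqrt{h_i}\le C(1+Q^{1/4}+\|g\|_M)\sqrt{h_i}.
\]
Since $h_i\le C$, there is a tame variable $\Xi$ with $\|\hat f_i-\hat f_0\|_M\le\Xi\sqrt{h_i}$ for all $i$. Hence $|\hat f_i(x_i)-\hat f_0(x_i)|\le\Xi h_i$. The sum in the statement is at most $\E_x[2\Xi^2\sum_ih_i^2+C\|g\|_M^2]\le C$. \eop

For the Gaussian kernel, distant samples have little influence on average, whatever the design. This is why Theorem \ref{T1} does not need a balanced loss.

\begin{proposition}\label{local}
If $K=G_\sigma$, then for every design
\[
 \sum_{i,j}H_{ij}^2\|x_i-x_j\|_2^2\le C(\log n/\log\log n)^{d-1}.
\]
\end{proposition}

\pf{Proof} With $z=\sqrt2x/\sigma$, the functions $\psi_\alpha(x)=e^{-\|z\|_2^2/2}z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H_\sigma$ (Steinwart et al., 2006). For $k\ge1$,
\begin{equation}\label{tail}
 \sum_{|\alpha|>k}\psi_\alpha(x)^2=e^{-\|z\|_2^2}\sum_{l>k}\frac{\|z\|_2^{2l}}{l!}\le\frac{C^k}{k!}.
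\end{equation}
We may assume that $n$ is large. Take $k=\lceil2\log n/\log\log n\rceil$. The matrix $\mathbf H=(\sqrt{a_ia_j}H_{ij})$ equals $\mathbf K(\mathbf K+I)^{-1}$, where $\mathbf K=(\frac12\sqrt{a_ia_j}K(x_i,x_j))$. Define $\mathbf K'$ and $\mathbf H'$ in the same way from the kernel $\sum_{\alpha\in\{0,\dots,k\}^d}\psi_\alpha(x)\psi_\alpha(x')$. The resolvent identity and \eqref{tail} bound the Hilbert--Schmidt distance by
\[
 \|\mathbf H-\mathbf H'\|_{HS}\le\tr(\mathbf K-\mathbf K')\le1 .
\]
It therefore suffices to treat $\mathbf H'$ and, by symmetry, the first coordinate.

Let $\mu$ be the measure on $\mathbf C^d$ with density $\pi^{-d}e^{-\|z\|_2^2}$. The monomials $z^\alpha/\sqrt{\alpha!}$ are orthonormal in $L^2(\mu)$. Put
\[
 z_j=\sqrt2x_j/\sigma,\qquad\mu_j=\tfrac12a_je^{-\|z_j\|_2^2},\qquad\tilde\mu=\mu+\sum_j\mu_j\delta_{z_j}.
\]
Let $W$ be the space of complex polynomials of degree at most $k$ in each variable. Let $\Pi$ be the orthogonal projection of $L^2(\tilde\mu)$ onto $W$, with kernel $\Pi(z,z')$. If $\mathbf V=(\sqrt{\mu_j}z_j^\alpha/\sqrt{\alpha!})_{j,\alpha}$, then $\mathbf K'=\mathbf V\mathbf V^T$, and the normalized monomials have Gram matrix $I+\mathbf V^T\mathbf V$ in $L^2(\tilde\mu)$. Hence $\mathbf H'_{ij}=\sqrt{\mu_i\mu_j}\,\Pi(z_i,z_j)$. For any bounded function $\chi$, acting by multiplication, it follows that
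\begin{equation}\label{comm}
 \sum_{i,j}(\mathbf H'_{ij})^2|\chi(z_i)-\chi(z_j)|^2\le\|\chi\Pi-\Pi\chi\|_{HS}^2=2\|(I-\Pi)\chi\Pi\|_{HS}^2 .
\end{equation}
The equality holds because both off-diagonal blocks of $\chi$ have squared norm $\tr(\Pi|\chi|^2)-\|\Pi\chi\Pi\|_{HS}^2$.

Let $O=\{z:|z^{(1)}-\mathrm i|<1\}$, which contains no real point. Take $\chi=0$ on $O$ and $\chi=(z^{(1)}-\mathrm i)^{-1}$ elsewhere. Then $|\chi|\le1$ and $|x_i^{(1)}-x_j^{(1)}|\le C|\chi(z_i)-\chi(z_j)|$. The polynomials $P\in W$ of the form $P=(z^{(1)}-\mathrm i)g_P$ make up a subspace $W_0$ of codimension $(k+1)^{d-1}$. For them $\chi P=g_P-\mathbf 1_Og_P$ with $g_P\in W$, so
\[
 \|(I-\Pi)\chi P\|_{L^2(\tilde\mu)}^2\le\int_O|g_P|^2\,d\mu .
\]
We bound the trace on $W_0$ of the quadratic form on the right. It can only increase if the inner product of $L^2(\tilde\mu)$ is replaced by the smaller one of $L^2(\mu)$. As $\mu$ is a product measure, the trace is then $(k+1)^{d-1}$ times its value for $d=1$, which is
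\[
 \int_O\sup\{|g_P(z)|^2:P\in W_0,\ \|P\|_{L^2(\mu)}\le1\}\,d\mu(z).
\]
On the circle $\partial O$ we have $|g_P(z)|^2=|P(z)|^2\le e^{|z|^2}\le e^4$. By the maximum principle the integral is at most $e^4$. The orthogonal complement of $W_0$ in $W$ contributes at most its dimension. So \eqref{comm} is at most $2(1+e^4)(k+1)^{d-1}$. \eop

\pf{Proof of Theorem \ref{oracle}} Write $f_i^*=f^*(x_i)$. For $t_i>0$ put
\[
 U_i=-\frac{t_i}{f_i^*}u_i,\qquad\Delta_i=-\frac{t_i}{f_i^*}\big(\hat f_i(x_i)-f_i^*-u_i\big).
\]
On $A_i$ we have $\hat f_i(x_i)/f_i^*\le0$, that is, $U_i+\Delta_i\ge t_i$. So Proposition \ref{comp} applies. Since $t_i/|f_i^*|\le C$, we have $s_i^2\le Ch_i$ and, by Proposition \ref{linear}, $\sum_i\E_x\Delta_i^2\le C$. The last sum in Proposition \ref{comp} thus has expectation at most $C\bar N/(L\theta)$.

For the middle sum, \eqref{basic} gives $\omega_i^3\le C\sqrt{h_i}\sum_jH_{ij}^2\sqrt{h_j}$. H\"older's inequality with exponents $2,6,3$, together with \eqref{basic} and \eqref{lev}, yields
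\[
 \sum_{i\in S}\omega_i\le C|S|^{1/2}\Big(\sum_ih_i\Big)^{1/6}\Big(\sum_jh_j^{3/2}\Big)^{1/3}\le C|S|^{1/2}\bar N^{1/6}.
\]
Also $\sum_{i\in S}\E_x|\Delta_i|\le C|S|^{1/2}$, and $\E|S|\le T$ by Assumption \ref{noise}.

It remains to sum $s_i^2=(t_i/f_i^*)^2\sum_jH_{ij}^2a_j\gamma(f_j^*)$ over $S$. The functions $\ell(v)/v$, $a(v)$ and $\gamma(v)$ are Lipschitz on $[-B,B]$, and
\[
 \ell'(0)^2\gamma(0)/a(0)=1 .
\]
Moreover $|f_i^*|\le CL\theta$ for $i\in S$. If $\phi$ is balanced, then $\gamma(f_j^*)\le\gamma(0)$, and \eqref{basic} gives $s_i^2\le(1+CL\theta)a_ih_i$.

If $K=G_\sigma$, then $f^*$ is $(\sqrt2R/\sigma)$-Lipschitz, so $\gamma(f_j^*)\le\gamma(f_i^*)+C\|x_i-x_j\|_2$. The same bound on $s_i^2$ then holds with the extra term $C\sum_jH_{ij}^2\|x_i-x_j\|_2$. By the Cauchy--Schwarz inequality and Proposition \ref{local}, these extra terms sum to at most $C\Gamma$.

In both cases \eqref{subset} and Jensen's inequality give $\E\sum_{i\in S}s_i^2\le(1+CL\theta)\NK(CT)+C\Gamma$. \eop

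\section{Proofs}

For $N>0$ define $\theta=\theta_m(N)$ by $(q+1)J_qc^{-q}\theta^{q+2}=N/m$. Then
\begin{equation}\label{balance}
 e_m(N)=\frac{J_q\theta^{q+1}}{c^q}+\frac N{m\theta}=(q+2)\frac{J_q\theta^{q+1}}{c^q}.
\end{equation}
We begin with the lower bound. Its distributions are chosen to make Proposition \ref{comp} asymptotically tight.

\begin{proposition}\label{lower}
Let $k=k_m\to\infty$ with $k/m\to0$, and let $\theta=\theta_m(k)$. Suppose that for large $m$ there are $k+1$ distinct nodes in $X$ on which every vector in $[-\theta,\theta]^{k+1}$ is the restriction of some $\ell\circ f$ with $f\in\F$ and $\|f\|_\infty\le B$. Then $\mathcal M_m(\mathcal P(\F,q,c))\ge(1-o(1))e_m(k)$.
\end{proposition}

\pf{Proof} Fix $0<\delta<1$. Partition $[\tau_1,\tau_2]$ into finitely many intervals, and move the $\pi_q$-mass of each to its right endpoint. This gives a measure $\pi'=\sum_lp_l\delta_{v_l}$ with $\pi'([0,t])\le t^q$. Take the partition so fine that each integral in \eqref{moments} changes by a factor in $[1-\delta,1+\delta]$. Put
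\[
 \mu_l=\frac{z(v_l)^2}{m\theta^2v_l^2},\qquad k_l=\Big\lfloor\frac{(1-\delta)(\theta/c)^qp_l}{\mu_l}\Big\rfloor .
\]
By \eqref{moments} and the definition of $\theta$, we have $\sum_lk_l\le k$, and $k_l\to\infty$ whenever $p_l>0$.

For each $l$, assign to $k_l$ of the nodes the mass $\mu_l$ and the value $f_\rho=\pm\theta v_l$. The total mass used is at most $(\theta\tau_2/c)^q$, which is at most $1$ for large $m$. Put the remaining mass on an unused node with $f_\rho=0$. Then
\[
 \rho_X(0<|f_\rho|\le ct)\le(\theta/c)^q\pi'([0,ct/\theta])\le t^q,
\]
so every choice of signs gives a distribution in $\mathcal P(\F,q,c)$.

Draw the signs independently and uniformly. The Bayes procedure for this prior predicts at each node the sign of the sum of the labels observed there. At a node of type $l$, this sum has mean $\pm m\mu_l\theta v_l$ and variance $(1+o(1))m\mu_l$, which tends to infinity because $\theta\to0$. By the central limit theorem, the error probability tends to $\Phi(-z(v_l))$. The Bayes risk is therefore at least
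\[
 (1-\delta-o(1))\,\theta(\theta/c)^q\int t\,\Phi(-z(t))\,d\pi'\ge\big((1-\delta)^2-o(1)\big)e_m(k),
\]
by \eqref{moments} and \eqref{balance}. Let $\delta\to0$. \eop

Assumption \ref{smooth} says that $v\mapsto N_\F(e^{-v})$ is regularly varying with index $p$. Consequently
\begin{equation}\label{rv}
 N_\F(\varepsilon)=(\log1/\varepsilon)^{p+o(1)},\qquad N_\F(\varepsilon^{1+o(1)})\sim N_\F(\varepsilon).
\end{equation}
In particular, the widths $w_k$ are positive and decay faster than every power of $k$. The next three lemmas supply the nodes for the lower bound and the kernel for the upper bound.

\begin{lemma}\label{interp}
Let Assumption \ref{smooth} hold and $k\ge1$. There are $k$ distinct nodes on which $\F$ interpolates every vector with entries at most $w_{k-1}/k^2$ in modulus. There is also a bounded linear map $P_k$ of rank $k$ with $P_k\F\subset k\F$ and $\|f-P_kf\|_\infty\le(k+1)^2w_k$ for all $f\in\F$.
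\end{lemma}

\pf{Proof} Choose $f_1,\dots,f_k\in\F$ and $x_1,\dots,x_k\in X$ to maximize $|\det A|$, where $A=(f_j(x_i))$. Call the maximum $D_k$, and put $D_0=1$ and $P_0=0$. Since $\F$ spans an infinite-dimensional space, $D_k>0$.

Let $P_kf$ be the combination of the $f_j$ that agrees with $f$ at the nodes. For $f\in\F$, its coefficients are at most $1$ in modulus, by Cramer's rule and maximality. Also $f(x)-P_kf(x)$ is a bordered determinant divided by $\det A$. Hence
\[
 w_k\le\sup_{f\in\F}\|f-P_kf\|_\infty\le D_{k+1}/D_k\qquad(k\ge0).
\]
The entries of $A^{-1}$ are at most $D_{k-1}/D_k$ in modulus. So any vector with entries at most $D_k/(k^2D_{k-1})$ is interpolated by an absolutely convex combination of the $f_j$. This proves the first claim.

A subspace of dimension at most $k-1$, restricted to the nodes, is annihilated by a vector of $\ell^1$-norm one. Interpolating the signs of that vector shows that $w_{k-1}\ge D_k/(k^2D_{k-1})$. With $k+1$ in place of $k$, this proves the second claim. \eop

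\begin{lemma}\label{rank}
Suppose $K(x,x')=\int\psi_\omega(x)\psi_\omega(x')\,d\mu(\omega)$ for a positive measure $\mu$. For every finite-dimensional $V\subset C(X)$,
\[
 \NK(T)\le\dim V+T\int\dist_\infty(\psi_\omega,V)^2\,d\mu(\omega).
\]
\end{lemma}

\pf{Proof} The operator $A$ in the definition of $\NK$ has the same nonzero eigenvalues as $\mathbf K=(\sqrt{\mu_i\mu_j}K(x_i,x_j))$. Let $Q$ project onto the orthogonal complement of $\{(\sqrt{\mu_i}g(x_i))_i:g\in V\}$. The matrix $\mathbf K(\mathbf K+I)^{-1}$ is dominated by both $I$ and $\mathbf K$, so its trace is at most $\dim V+\tr Q\mathbf KQ$. Finally, $\|Q(\sqrt{\mu_i}\psi_\omega(x_i))_i\|_2^2\le T\dist_\infty(\psi_\omega,V)^2$. \eop

\begin{lemma}\label{kernel}
Under Assumption \ref{smooth} there is a continuous kernel $K$ such that $\F$ is bounded in $\HK$ and
\begin{equation}\label{matched}
 \NK(T)\le(1+o(1))N_\F(T^{-1/2})\qquad(T\to\infty).
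\end{equation}
If $\F$ is a ball in the space of a continuous kernel, that kernel has these properties.
\end{lemma}

\pf{Proof} It suffices to show that $\NK(T)\le N_\F(\varepsilon)+C_\delta T\varepsilon^{2-\delta}$ for all $\varepsilon,\delta\in(0,1)$. Indeed, we can then take $\varepsilon=T^{-1/(2-\delta)}$ and let $\delta\to0$.

Let $\F$ be the ball of radius $R$ in $\HK$. The singular values of $f\mapsto(\sqrt{\mu_i}f(x_i))_i$ are the Euclidean Kolmogorov widths of the image of the unit ball. So the $(k+1)$th eigenvalue of $A$ is at most $Tw_k^2/R^2$. Since $\sum_{k\ge N_\F(\varepsilon)}w_k^2\le\varepsilon^{2-\delta}\sum_kw_k^\delta$, the claim follows.

For general $\F$, put $Q_0=P_1$ and $Q_l=P_{2^l}-P_{2^{l-1}}$. By Lemma \ref{interp}, the compact convex symmetric set $Q_l\F$ has dimension at most $2^{l+1}$ and lies in $2^{l+1}\F$. Its radius $\epsilon_l$ in $C(X)$ decays faster than every geometric sequence. By Auerbach's lemma, it contains a basis $(\psi_{lj})_j$ of its span in which all its elements have coordinates in $[-1,1]$. The series
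\[
 K(x,x')=\sum_l4^l\sum_j\psi_{lj}(x)\psi_{lj}(x')
\]
converges uniformly. Each $f=\sum_lQ_lf\in\F$ has $\|f\|_K^2\le\sum_l2^{l+1}4^{-l}=4$. Choose $V$ of dimension at most $N_\F(\varepsilon)$ that approximates $\F$ within $2\varepsilon$. Then
\[
 \dist_\infty(\psi_{lj},V)^2\le\min\{2^{l+2}\varepsilon,\epsilon_l\}^2\le(2^{l+2}\varepsilon)^{2-\delta}\epsilon_l^\delta,
\]
and Lemma \ref{rank} gives the claim. \eop

\pf{Proof of Theorem \ref{T2}} For the lower bound, put $\varepsilon=m^{-1/(q+2)}(\log m)^{3p+3}$ and $k=N_\F(\varepsilon)-1$. Then $w_k>\varepsilon$, and $k\sim N_m$ by \eqref{rv}. By Lemma \ref{interp}, $\F$ interpolates all values up to $\varepsilon/(k+1)^2$ on $k+1$ nodes. By \eqref{rv}, $\ell^{-1}(\theta_m(k))=o(\varepsilon/(k+1)^2)$. The values needed in Proposition \ref{lower} are therefore interpolated by elements of $o(1)\F$, whose uniform norms are eventually below $B$. Hence $\mathcal M_m(\mathcal P)\ge(1-o(1))e_m(N_m)$.

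For the upper bound, take $K$ from Lemma \ref{kernel}. Apply Theorem \ref{oracle} with $\theta=\theta_m(N_m)$ and with $L,\epsilon$ fixed. Then $\theta\to0$, and $T$ has the exact order $N_m/\theta^2=m^{2/(q+2)+o(1)}$. By \eqref{rv}, \eqref{matched} and Assumption \ref{smooth},
\[
 \NK(CT)\le(1+o(1))N_m,\qquad\bar N=O(N_m).
\]
The third term in Theorem \ref{oracle} is $O(N_m^{2/3}/(m\theta))$. Thus, uniformly over $\rho\in\mathcal P$,
\[
 \mathcal S_m(\rho)\le\frac{J_q\theta^{q+1}}{c^q}+\Big(\frac1{(1-\epsilon)^2}+\frac CL+o(1)\Big)\frac{N_m}{m\theta},
\]
where $C$ does not depend on $L$ or $\epsilon$. Let $m\to\infty$, then $L\to\infty$ and $\epsilon\to0$, and use \eqref{balance}. \eop

To compute widths we use the following classical fact (Pinkus, 1985, Chapter II). If $\F$ contains the uniform ball of radius $\varepsilon$ in a $k$-dimensional subspace, then $w_{k-1}\ge\varepsilon$. Put $n_k=\binom{k+d}d\sim k^d/d!$.

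\pf{Proof of Theorem \ref{T1}} The ball $\F=\{f:\|f\|_\sigma\le R\}$ is compact in $C(X)$. By \eqref{tail}, $w_{n_k}\le C^k/\sqrt{k!}$. The coefficients of a polynomial of degree at most $k$ are bounded by $C^k$ times its maximum on $X$, as its Chebyshev expansion shows. Hence $\|f\|_\sigma\le C^k\sqrt{k!}\,\|f\|_\infty$ on the span of $\{\psi_\alpha:|\alpha|\le k\}$, and so $w_{n_k-1}\ge C^{-k}/\sqrt{k!}$. It follows that
\[
 N_\F(\varepsilon)\sim\frac1{d!}\Big(\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^d,
\]
and Assumption \ref{smooth} holds with $p=d$. The proof of Theorem \ref{T2} used balance only through $\Gamma=0$. For the Gaussian kernel $\Gamma=O(N_m^{1-1/(2d)})=o(N_m)$, so that proof applies to every regular loss. \eop

\pf{Proof of Corollary \ref{C1}} Here $|f^*(x_i)|\ge c'$ almost surely, for a constant $c'>0$. On $A_i$, either $|u_i|$ or $|\hat f_i(x_i)-f^*(x_i)-u_i|$ is at least $c'/2$. Use $\E_xu_i^4\le Ch_i^2$, \eqref{lev} and Proposition \ref{linear}. Markov's inequality gives $\sum_i\mathbf P_x(A_i)\le C$. \eop

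\pf{Proof of Corollary \ref{C2}} Both classes are compact, convex and symmetric.

In (a), the tensor Chebyshev coefficient of index $\alpha$ is at most $2^d\varrho^{-|\alpha|}$, and the corresponding Chebyshev polynomial is bounded by $\varrho^{|\alpha|}$ on $E^d$. So $w_{n_k}\le Ck^d\varrho^{-k}$ and $w_{n_k-1}\ge\varrho^{-k}/(2^dn_k)$. This gives $N_\F(\varepsilon)\sim(\log(1/\varepsilon)/\log\varrho)^d/d!$.

In (b), put $g(t)=\inf_{r\in\mathbf N_0}(r!)^st^{-r}=\exp(-(s+o(1))t^{1/s})$. The Fourier coefficient of index $j\ne0$ is at most $g(2\pi\|j\|_\infty)$. By Bernstein's inequality, $\F$ contains every trigonometric polynomial of degree at most $k$ in each variable with uniform norm at most $g(2\pi k)$. Such polynomials form a space of dimension $(2k+1)^d$. Hence $N_\F(\varepsilon)\sim\pi^{-d}(\log(1/\varepsilon)/s)^{sd}$. \eop

In case (b), ties can be removed as follows. For $\delta>0$ the class contains a function $f_0\ne0$ with $\|f_0\|_\infty\le B$ whose support has measure at most $\delta$ in each period. By averaging, some translate of $f_0$ vanishes on all but a fraction $\delta$ of the nodes. Keep only those nodes, add half of this translate to the interpolants, and put the spare mass where the translate has largest modulus. For $c<\ell(\|f_0\|_\infty/2)$, the proof of Proposition \ref{lower} gives the lower bound $(1-\delta-o(1))e_m(N_m)$ using only distributions with $\rho_X(\eta=1/2)=0$.

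\pf{Proof of Theorem \ref{T3}} Put $\Omega=m^{1/(r(q+2)+d)}$, $N=(\Omega/\pi)^d$ and $\theta=\theta_m(N)$. The expression in the theorem is $e_m(N)$. Also $\theta=\theta_0\Omega^{-r}$ with $\theta_0$ independent of $r$ and $m$, and $m\lambda=r^{-2d-1}\Omega^d$. Below, constants do not depend on $r$, and $o(1)$ refers to $m\to\infty$ with $r$ fixed.

\emph{Lower bound.} Fix $b>0$. Multiplying $\sin(\pi t)/(\pi t)$ by a suitable band-limited function gives a real Schwartz function $\psi$ with $\psi(0)=1$, zeros at the other integers, and spectrum in $[-(1+b)\pi,(1+b)\pi]$. Let $h=(1+b)^2\pi/\Omega$. Given values $|v_j|\le\theta$ at the nodes $hj\in X$, $j\in\mathbf Z^d$, the function
\[
 \sum_jv_j\prod_{l=1}^d\psi(x^{(l)}/h-j_l)
\]
interpolates them and is bounded by $C_b\theta$. By Bernstein's inequality, its partial derivatives of order $r$ are bounded by $C_b\theta_0(1+b)^{-r}$. It thus belongs to $Lip^{(r,c_0)}$ for large $r$ and $m$. There are at least $(1+b)^{-2d}N$ nodes. Proposition \ref{lower} gives $\mathcal M_m(\mathcal P)\ge(1-o(1))e_m((1+b)^{-2d}N)$, which suffices when $b$ is small.

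\emph{Radius of the class.} Let $f\in Lip^{(r,c_0)}$. The Landau--Kolmogorov inequality $\|g^{(j)}\|_\infty\le\frac\pi2\|g\|_\infty^{1-j/r}\|g^{(r)}\|_\infty^{j/r}$ on $\mathbf R$ gives $\|\partial_l^jf\|_\infty\le C$ for $j\le r$. Let $\chi$ be the indicator of $[-r^2-1,r^2+1]$ convolved $r$ times with the uniform density on $[-r,r]$. Then $\chi=1$ on $[0,1]$, and $\|\chi^{(j)}\|_\infty\le r^{-j}$ for $j\le r$. The function $g=f\prod_l\chi(x^{(l)})$ agrees with $f$ on $X$ and has support of volume at most $Cr^{2d}$. By Leibniz's rule, $\|\partial_l^rg\|_\infty\le C(1+1/r)^r$. Therefore
\begin{equation}\label{radius}
 \|f\|_K^2\le\|g\|_{L^2}^2+\sum_l\|\partial_l^rg\|_{L^2}^2\le Cr^{2d}.
\end{equation}

\emph{Capacity.} Apply Lemma \ref{rank} to the features $\cos(\omega\cdot x)$ and $\sin(\omega\cdot x)$. Put $A=T^{1/(2r)}$ and fix $b>0$. Let $V$ consist of the real trigonometric polynomials of period $1+2b$ with frequencies in $[-(1+b)A,(1+b)A]^d$. Then $\dim V\le(1+2b)^{2d}(A/\pi)^d$ for large $A$.

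Multiply a feature by a fixed smooth function that equals $1$ on $X$ and is supported in $(-b,1+b)^d$, and expand the product in a Fourier series. This shows that the features with $\|\omega\|_\infty\le A$ are within $o(A^{-r})$ of $V$ on $X$, uniformly in $\omega$. The other frequencies have spectral mass at most $\pi^{-d}\frac d{2r-d}A^{d-2r}$. Letting $T\to\infty$ and then $b\to0$, we get
\begin{equation}\label{weyl}
 \limsup_{T\to\infty}T^{-d/(2r)}\NK(T)\le\Big(1+\frac{2d}{2r-d}\Big)\pi^{-d}.
\end{equation}

\emph{Upper bound.} Let $\mathbf K$ be the kernel matrix of the $n$ design points, $\mathbf H=\mathbf K(\mathbf K+m\lambda I)^{-1}$ and $\mathbf f=(f_\rho(x_j))_j$. The leave-one-out formula for ridge regression is $(1-\mathbf H_{ii})\hat f_i(x_i)=\sum_{j\ne i}\mathbf H_{ij}y_j$. It gives
\[
 \hat f_i(x_i)-\mathbf f_i=\frac{\sum_{j\ne i}\mathbf H_{ij}(y_j-\mathbf f_j)}{1-\mathbf H_{ii}}+\frac{(\mathbf H\mathbf f-\mathbf f)_i}{1-\mathbf H_{ii}} .
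\]
Let $U_i$ and $\Delta_i$ be these two terms multiplied by $-\sign\mathbf f_i$. Then Proposition \ref{comp} applies. We have $\mathbf H_{ii}\le C/(m\lambda)\to0$, $\sum_j\mathbf H_{ij}^2\le\mathbf H_{ii}$, $\mathbf H_{ij}^2\le\mathbf H_{ii}\mathbf H_{jj}$ and $\|\mathbf H\mathbf f-\mathbf f\|_2^2\le m\lambda\|f_\rho\|_K^2/4$. Together with \eqref{radius}, these imply
\[
 s_i^2\le(1+o(1))\mathbf H_{ii},\qquad\omega_i\le o(1)\sqrt{\mathbf H_{ii}},\qquad\sum_i\Delta_i^2\le CN/r .
\]
For $l\ge0$ let $S_l=\{i:0<t_i\le2^lL\theta\}$. Then $\E|S_l|\le C(2^lL)^qN/\theta^2$. As in \eqref{subset}, $\sum_{i\in S_l}\mathbf H_{ii}\le\NK(|S_l|/(m\lambda))$. Jensen's inequality and \eqref{weyl} give, for $m\ge m_0(r)$ and all $l$,
\[
 \E\sum_{i\in S_l}\mathbf H_{ii}\le\NK\big(C(2^lL)^qr^{2d+1}\Omega^{2r}\big)\le(1+\delta_r)(2^lL)^{qd/(2r)}N,
\]
where $\delta_r\to0$ as $r\to\infty$.

Use $l=0$ and the Cauchy--Schwarz inequality for the first two sums in Proposition \ref{comp}. Split the third sum over the sets $S_l\setminus S_{l-1}$, on which $t_i>2^{l-1}L\theta$. For $r\ge qd$ we obtain
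\[
 \mathcal S_m(\mathcal P)\le\frac{J_q\theta^{q+1}}{c^q}+\Big(\frac{(1+\delta_r)L^{qd/(2r)}}{(1-\epsilon)^2}+\frac{CL^{q/2}}{\epsilon\sqrt r}+\frac C{\sqrt L}+o(1)\Big)\frac N{m\theta}.
\]
Choose $\epsilon$ small and $L$ large, then $r$ large, and finally $m$ large. The bracket is then below $1+\delta$, and \eqref{balance} completes the proof. \eop

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Audibert, J.-Y., \& Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.}, 35, 608--633.
\item Bartlett, P. L., Jordan, M. I., \& McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. \emph{J. Amer. Statist. Assoc.}, 101, 138--156.
\item Berger, C. A., \& Shaw, B. I. (1973). Selfcommutators of multicyclic hyponormal operators are always trace class. \emph{Bull. Amer. Math. Soc.}, 79, 1193--1199.
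\item Breuer, J., \& Duits, M. (2014). The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles. \emph{Adv. Math.}, 265, 441--484.
\item Caponnetto, A., \& De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.}, 7, 331--368.
\item Eberts, M., \& Steinwart, I. (2013). Optimal regression rates for SVMs using Gaussian kernels. \emph{Electron. J. Stat.}, 7, 1--42.
\item Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.}, 38, 1672--1689.
\item Golubev, Y. K., Levit, B. Y., \& Tsybakov, A. B. (1996). Asymptotically efficient estimation of analytic functions in Gaussian noise. \emph{Bernoulli}, 2, 167--181.
\item Goreinov, S. A., \& Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. \emph{Contemp. Math.}, 280, 47--51.
\item Hamm, T., \& Steinwart, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. \emph{Ann. Statist.}, 49, 3153--3180.
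\item Kontorovich, A., \& Pinelis, I. (2019). Exact lower bounds for the agnostic probably-approximately-correct (PAC) machine learning model. \emph{Ann. Statist.}, 47, 2822--2854.
\item K\"uhn, T. (2011). Covering numbers of Gaussian reproducing kernel Hilbert spaces. \emph{J. Complexity}, 27, 489--499.
\item Lai, J., Li, Z., Huang, D., \& Lin, Q. (2024). The optimality of kernel classifiers in Sobolev space. arXiv:2402.01148.
\item Lei, G., Shi, L., \& Yuan, X. (2026). High-order Gaussian approximation of Besov functions on manifolds. arXiv:2610.27022.
\item Lin, S.-B., Zeng, J., \& Chang, X. (2017). Learning rates for classification with Gaussian kernels. \emph{Neural Comput.}, 29, 3353--3380.
\item Mourtada, J., \& Rosasco, L. (2022). An elementary analysis of ridge regression with random design. \emph{C. R. Math.}, 360, 1055--1063.
\item Pinkus, A. (1985). \emph{$n$-Widths in Approximation Theory}. Springer.
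\item Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.}, 16, 120--133.
\item Samworth, R. J. (2012). Optimal weighted nearest neighbour classifiers. \emph{Ann. Statist.}, 40, 2733--2763.
\item Steinwart, I., Hush, D., \& Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory}, 52, 4635--4643.
\item Steinwart, I., \& Scovel, C. (2007). Fast rates for support vector machines using Gaussian kernels. \emph{Ann. Statist.}, 35, 575--607.
\item Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. \emph{Ann. Statist.}, 32, 135--166.
\item Xiang, D.-H., \& Zhou, D.-X. (2009). Classification with Gaussians and convex loss. \emph{J. Mach. Learn. Res.}, 10, 1447--1468.
\item Yang, Y. (1999). Minimax nonparametric classification. Part I: Rates of convergence. \emph{IEEE Trans. Inform. Theory}, 45, 2271--2284.
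\item Zhang, T. (2003). Leave-one-out bounds for kernel methods. \emph{Neural Comput.}, 15, 1397--1437.
\end{list}

\end{document}
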